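# A Minimax Optimal Bandit Algorithm with Logarithmic Regret without a Persistent Best Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an anytime, parameter-free algorithm for $K$-armed bandits with pseudo-regret $O(\sqrt{KT})$ on every loss sequence. Its regret is $O(\sum_i \ln T/\Delta_i)$ whenever, at each time $t$, the losses of arm $i$ and of the comparator have differed by $\Delta_i t$ over some recent interval. The difference may have either sign, so the best arm may change infinitely often. Both guarantees follow from one bound in terms of the *discrepancy* between arms, which we complement with a lower bound. There are two further consequences. (1) If every arm of an arbitrary oblivious sequence is shifted by a single random offset of width $\sigma$, the minimax regret falls from $\Theta(\sqrt{KT})$ to $\Theta\big(\frac K\sigma\ln^2(\sigma^2T)\big)$ for large $T$. This is the rate of Bayesian bandits with i.i.d. losses. (2) Optimality in the stochastic and adversarial regimes is compatible with logarithmic regret in both intermediate regimes of Seldin and Slivkins (2014). The algorithm caps the scores of Tsallis-INF and gradually returns part of the excess.

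## 1 Introduction

**Table 1.** Comparison with earlier bounds for algorithms that have a worst-case guarantee. Here $H=\sum_i1/\Delta_i$ and $\lambda=\ln^2(3+\ln(1/\Delta_{\min}))$. Constants and additive terms independent of $T$ are omitted. One algorithm attains the whole last column.

| Regime | Earlier bound | This paper |
|---|---|---|
| Adversarial | $\sqrt{KT}$ (Audibert and Bubeck, 2009) | $\sqrt{KT}$ |
| Stochastic | $H\ln T$ (Zimmert and Seldin, 2021) | $H\ln T$ |
| Moderately contaminated | $H\ln^3T$ (Seldin and Slivkins, 2014) | $H\ln T$ |
| Adversarial with a gap | $H\ln^3T$ (Seldin and Slivkins, 2014) | $\lambda H\ln T$ |
| Recent differences of either sign | $\sqrt{KT}$ | $H\ln T$ |
| Adversarial, one random offset per arm | $\sqrt{KT}$ | $(K/\sigma)\ln^2T$ |

The optimal regret of a multiarmed bandit is logarithmic for i.i.d. losses (Lai and Robbins, 1985) and of order $\sqrt{KT}$ for arbitrary losses (Auer et al., 2002; Audibert and Bubeck, 2009). Real losses often drift, and the ranking of the arms changes with them, but they are rarely the worst possible. We ask which loss sequences admit logarithmic regret for an algorithm that must also be minimax optimal.

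Bubeck and Slivkins (2012) initiated the study of algorithms for both regimes. Seldin and Slivkins (2014) added two intermediate ones. In the *moderately contaminated* regime an adversary overwrites a constant fraction of i.i.d. losses. In the *adversarial regime with a gap* the cumulative loss of one arm stays below all others by a linear margin. Their algorithm EXP3++ has regret of order $\ln^3T$ in both, and $\sqrt{KT\ln K}$ in the worst case.

Later improvements lost these two regimes. Seldin and Lugosi (2017) reduced the stochastic regret of EXP3++ to order $\ln^2T$, and noted that only the worst-case bound then remains for the intermediate regimes. Zimmert and Seldin (2019, 2021) showed that Tsallis-INF is optimal for both stochastic and adversarial losses. Their journal version withdraws an earlier claim about contamination and leaves the two regimes open for Tsallis-INF.

The obstacle lies in the self-bounding technique (Wei and Luo, 2018; Zimmert and Seldin, 2021; Masoudian and Seldin, 2021). It requires that plays of all arms but one be costly on average, up to a total slack $C$, and its bounds grow as $\sqrt C$. If another arm is better during a constant fraction of the rounds, then $C$ is linear in $T$. Small-loss and path-length bounds do not help, because they are of order $\sqrt T$ when the losses are noisy.

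All these gap-dependent results assume a persistent best arm. So do those of Allesiardo et al. (2017) for randomized elimination and of Mourtada and Gaïffas (2019) for Hedge. With full information the assumption can be dropped, since few changes of the leader already imply small regret (de Rooij et al., 2014). With bandit feedback it seems harder to drop. An algorithm with logarithmic regret plays a bad arm only a constant number of times between rounds $t$ and $2t$, so it may miss a change with constant probability.

We show that the assumption is nevertheless unnecessary. It suffices that the arms *differ*, in either direction. If the comparator has recently beaten an arm by a wide margin, the learner can afford to explore that arm rarely. If instead the learner has come to neglect the comparator, it has earned negative regret that pays for the mistake.

Our algorithm imposes a ceiling on the score of each arm in Tsallis-INF. Any excess is withdrawn, and each withdrawal raises the ceiling. Several ingredients have precedents. Foster et al. (2020) lower the estimated losses of improbable arms inside Tsallis-INF to generate negative regret, an effect used earlier by Agarwal et al. (2017). Auer and Chiang (2016) pay for late detection of a change with the advantage gained over a bad arm. Gupta et al. (2019) limit how fast gap estimates may fall. Lattimore (2015) identified the trade-off between regret $B$ against one arm and $T/B$ against another. We add a gradual *repayment* of the withdrawals, which takes over the role of the gap in a self-bounding argument.

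Our contributions are as follows.

1. We bound the regret on every sequence by the unsigned discrepancies between the comparator and the other arms (Theorem 1). To our knowledge this gives the first logarithmic bandit bound that allows the best arm to change infinitely often.
2. We obtain logarithmic regret in both regimes of Seldin and Slivkins together with minimax optimality (Corollary 2).
3. We determine the minimax regret of adversarial bandits with one random offset per arm (Theorem 3).
4. We show that no minimax optimal algorithm has a better dependence on the discrepancy, for regular growth rates between $\sqrt{Kt}$ and $t$ (Theorem 4).

## 2 Problem setting

There are $K\ge2$ arms. In round $t$ the environment chooses $\ell_t\in[0,1]^K$, and the learner draws an arm $I_t$ from a distribution $x_t$ and observes $\ell_{t,I_t}$. The two choices are conditionally independent given the history $\mathcal F_{t-1}$. Write $\mu_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$. The regret against an arm $u$ and the pseudo-regret are

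$$
\mathrm{Reg}_T(u)=\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,u}),\qquad \mathrm{Reg}_T=\max_u\mathrm{Reg}_T(u).
$$

We call the environment *oblivious* if the differences $\mu_{t,i}-\mu_{t,j}$ are not random. This includes all deterministic sequences and all sequences of independent loss vectors. We assume $T\ge2$, and $O(\cdot)$ hides only universal constants.

For $s\le t$ and $\rho\ge1$ let

$$
D_{s,t}(i,j)=\max_{s\le r\le t}\Big|\sum_{q=s}^r(\mu_{q,i}-\mu_{q,j})\Big|,\qquad \phi(\rho)=2(3+\ln\rho)\ln^2(3+\ln\rho).
$$

If this maximum is random, $D_{s,t}$ denotes its essential infimum. The *discrepancy* of arms $i$ and $j$ at time $t$ is

$$
\Gamma_t(i,j)=\max_{1\le s\le t}\frac{D_{s,t}(i,j)}{\phi(t/s)}.
$$

It is the largest difference between the two arms over an interval, with a logarithmic discount for old intervals. It is symmetric in $i$ and $j$. For i.i.d. losses whose means differ by $\Delta$ it is $\Theta(\Delta t)$.

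## 3 Algorithm

The algorithm keeps a score $\Lambda_{t,i}$ for each arm. As in Tsallis-INF, it plays $x_{t,i}=t/Z_{t,i}^2$, where $Z_{t,i}=\Lambda_{t,i}-\nu_t$ and $\nu_t$ is a normalizer. The score is the cumulative loss estimate, minus *withdrawals* $w_{s,i}$, plus *repayments* $b_{s,i}$. Withdrawals keep $Z_{t,i}$ below the *ceiling*

$$
B_{t,i}=2\sqrt t+\beta_{t,i},\qquad \beta_{t,i}=\sum_{s\le t}\frac{w_{s,i}}{\phi(t/s)}. \tag{1}
$$

A superscript minus marks a value before the withdrawal of the current round.

**Algorithm 1: Tsallis-INF with ceilings.** Set $\Lambda_0=\hat\ell_0=0$. For $t=1,2,\dots$:

1. For each arm set
$$
\beta^-_{t,i}=\sum_{s<t}\frac{w_{s,i}}{\phi(t/s)},\quad B^-_{t,i}=2\sqrt t+\beta^-_{t,i},\quad b_{t,i}=\frac{\beta^-_{t,i}}t,\quad \Lambda^-_{t,i}=\Lambda_{t-1,i}+\hat\ell_{t-1,i}+b_{t,i}.
$$
2. Find $\nu_t<\min_i\Lambda^-_{t,i}$ such that $\sum_i t/Z_{t,i}^2=1$, where
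$$
w_{t,i}=\frac{\phi(1)}{1+\phi(1)}\big(\Lambda^-_{t,i}-\nu_t-B^-_{t,i}\big)_+,\quad \Lambda_{t,i}=\Lambda^-_{t,i}-w_{t,i},\quad Z_{t,i}=\Lambda_{t,i}-\nu_t.
$$
3. Draw $I_t$ from $x_{t,i}=t/Z_{t,i}^2$ and set $\hat\ell_{t,i}=\ell_{t,i}\mathbf 1(I_t=i)/x_{t,i}$.

Step 2 has a unique solution. Indeed, each $Z_{t,i}$ is a positive, continuous, strictly decreasing function of $\nu_t$. All of them tend to infinity as $\nu_t\to-\infty$, and one tends to zero as $\nu_t\uparrow\min_i\Lambda^-_{t,i}$.

Since $B_{t,i}=B^-_{t,i}+w_{t,i}/\phi(1)$, the construction ensures that

$$
\sqrt t\le Z_{t,i}\le B_{t,i},\qquad w_{t,i}>0\ \Longrightarrow\ Z_{t,i}=B_{t,i}\ \text{ and }\ x_{t,i}\le\tfrac14. \tag{2}
$$

The variables in Steps 1 and 2 are $\mathcal F_{t-1}$-measurable. By induction they are bounded for each fixed $t$, so all expectations below exist.

## 4 Regret Bounds

Our main result is proved in Section 5.1. We use the convention $1/0=\infty$.

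**Theorem 1.** *In every environment Algorithm 1 satisfies $\mathrm{Reg}_T\le164\sqrt{KT}$. Moreover, for every arm $u$,*

$$
\mathrm{Reg}_T(u)=O\Bigg(\sum_{t=1}^T\ \min_{S_t\subseteq[K]\setminus\{u\}}\bigg\{\sqrt{\frac{|S_t|}t}+\sum_{i\notin S_t\cup\{u\}}\frac1{\Gamma_t(i,u)}\bigg\}\Bigg).
$$

The set $S_t$ collects the arms that are nearly tied with $u$ on every interval. Only these are charged at the worst-case rate.

A condition at the horizon alone would not suffice. Any sequence of length $T/2$ can be extended by giving its leader loss zero and all other arms loss one. This creates a large final gap without reducing the regret.

The following special cases are derived in Appendix C.

**Corollary 2.** *Fix an arm $u$, numbers $\Delta_i\in(0,1]$ and an integer $\tau\ge1$. Let $G_{t,i}=\sum_{q\le t}(\mu_{q,i}-\mu_{q,u})$. Each condition below is required for all $i\ne u$.*

*(a) Suppose that for all $\tau\le t\le T$, almost surely, some interval $J\subseteq(t/4,t]$ has $\big|\sum_{q\in J}(\mu_{q,i}-\mu_{q,u})\big|\ge\Delta_it$. Then*
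$$
\mathrm{Reg}_T(u)=O\Big(\sqrt{K\tau}+\sum_{i\ne u}\frac{\ln T}{\Delta_i}\Big).
$$

*(b) Suppose that the environment is oblivious and $\max_{r\le t}|G_{r,i}|\ge\Delta_it$ for all $\tau\le t\le T$. Then, with $\lambda_i=\ln^2(3+\ln(1/\Delta_i))$,*
$$
\mathrm{Reg}_T(u)=O\Big(\sqrt{K\tau}+\sum_{i\ne u}\frac{\lambda_i\ln T}{\Delta_i}\Big).
$$

*(c) Suppose that the environment is oblivious, and that $\mu_{t,i}-\mu_{t,u}$ always has absolute value at least $\Delta_i$ and changes sign at most $N_i$ times. Then*
$$
\mathrm{Reg}_T(u)=O\Big(\sum_{i\ne u}\frac{\ln T+N_i}{\Delta_i}\Big).
$$

For example, take two Bernoulli arms whose means differ by $\Delta\sin(\ln t)$. The leader changes infinitely often, yet (a) gives $\mathrm{Reg}_T=O(\ln T/\Delta)$.

Part (a) covers i.i.d. losses with a unique best arm $u$, where its rate is optimal. It also covers moderate contamination of such losses. There, for $t\ge\tau$, at most $t\Delta_i/4$ of the first $t$ losses of arm $i$ and at most $t\Delta_{\min}/4$ of those of arm $u$ are overwritten, at locations fixed in advance. Hence $\Delta_it/2\le G_{t,i}\le3\Delta_it/2$, and $G_{t,i}-G_{\lfloor t/4\rfloor,i}\ge\Delta_it/8$ for $t\ge4\tau$. The adversarial regime with a gap requires $G_{t,i}\ge\Delta_it$ for $t\ge\tau$, which is a special case of (b).

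Persistent ties are easily destroyed. In the *$\sigma$-smoothed* model an adversary fixes arbitrary vectors $z_1,z_2,\dots$. Then independent offsets $\xi_1,\dots,\xi_K$ with densities at most $1/\sigma$ are drawn once. Given $\xi$, the losses have conditional means $\mu_t=z_t+\xi$, assumed to lie in $[0,1]^K$. The choice $\ell_t=z_t+\xi$ is allowed. We write $\mathrm{Reg}_T^\xi$ for the pseudo-regret given $\xi$, so the comparator depends on $\xi$.

This model differs from smoothed online learning with fresh randomness in every round (Rakhlin et al., 2011). Fresh noise cannot lower the minimax regret of bandits, whose hard instances are already noisy.

**Theorem 3.** *In the $\sigma$-smoothed model Algorithm 1, which does not know $\sigma$, satisfies*

$$
\mathbb E_\xi\,\mathrm{Reg}_T^\xi=O\Big(\frac K\sigma\ln^2\Big(2+\frac{\sigma^2T}K\Big)\Big).
$$

*Conversely, if $\sigma\le1/4$ and $\sigma^2T\ge16K^2$, there is a $\sigma$-smoothed environment in which every algorithm has*

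$$
\mathbb E_\xi\,\mathrm{Reg}_T^\xi\ge\frac K{704\,\sigma}\ln^2\frac{\sigma^2T}{16K^2}.
$$

For $\sigma^2T\ge(4K)^3$ both bounds are of order $\frac K\sigma\ln^2(\sigma^2T)$. The lower bound is a finite-time version of the Bayesian bound of Lai (1987), and it uses constant $z_t$. Thus the freedom to vary $z_t$ gains the adversary only a constant factor.

The last result shows that the sum of inverse discrepancies in Theorem 1 cannot be improved.

**Theorem 4.** *Let $c\ge1$, and let an algorithm satisfy $\mathrm{Reg}_t\le c\sqrt{Kt}$ for all $t$ and all deterministic sequences. Consider independent Bernoulli losses with $\mu_{t,1}=\frac12$ and $\mu_{t,i}=\frac12+\Delta_{t,i}$ for $i\neq1$. Assume that $\Delta_{t,i}\in(0,\frac1{100}]$ is nonincreasing in $t$, that $\sqrt t\,\Delta_{t,i}$ is nondecreasing, and that $\Delta_{t_0,i}\ge c\sqrt{K/t_0}$. Then for every $T=2^kt_0$,*

$$
\mathrm{Reg}_T=\Omega\Big(\sum_{t=t_0+1}^T\sum_{i\ne1}\frac1{\Gamma_t(i,1)}\Big).
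$$

On each of these instances Theorem 1 matches the lower bound, up to a universal factor and an additive $O(\sqrt{Kt_0})$. Both lower bounds are proved in Appendix D.

## 5 Analysis

Section 5.1 proves Theorem 1, and Section 5.2 deduces the upper bound of Theorem 3.

### 5.1 Discrepancy Analysis

We use the following properties of the increasing function $\phi$. They are checked in Appendix B.

**Fact 5.** *We have $7\le\phi(1)\le7.4$, $\phi(\rho)\ge1+\ln\rho$ and $\phi(\rho^2)\le6\phi(\rho)$. The ratio $\rho/\phi(\rho)$ is nondecreasing, and $\sum_{t>s}\frac1{t\phi(t/s)}\le\frac12$ for every integer $s\ge1$.*

Put $W_i=\sum_{t\le T}w_{t,i}$. By Fact 5,

$$
\sum_{t\le T}b_{t,i}\le\frac{W_i}2,\qquad \sum_{t\le T}\frac{\beta_{t,i}}t\le W_i. \tag{3}
$$

By (2) and the Cauchy–Schwarz inequality, every set $S$ of arms satisfies

$$
\sum_{i\in S}\frac1{B_{t,i}}\le\sum_{i\in S}\sqrt{\frac{x_{t,i}}t}\le\sqrt{\frac{|S|}t}. \tag{4}
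$$

The first lemma bounds the regret through the ceilings. The usual bound for Tsallis-INF involves $1/Z_{t,i}$, which is large whenever arm $i$ is close to the lead. The repayments let us replace it by $1/B_{t,i}$.

**Lemma 6 (Regret and ceilings).** *For every arm $u$,*

$$
\mathrm{Reg}_T(u)\le\mathbb E\Big[82\sum_{t=1}^T\sum_{i\ne u}\frac1{B_{t,i}}-\frac{W_u}4\Big].
$$

The proof is in Appendix A. The second lemma, proved in Appendix B, says that ceilings fall slowly. The current ceiling therefore controls past withdrawals, repayments and importance weights.

**Lemma 7 (Slow decay).** *For every arm $i$ and all $s\le t$,*

$$
\sum_{q=s}^tw_{q,i}\le\phi(t/s)B_{t,i},\qquad \max_{s\le q\le t}B_{q,i}\le\phi(t/s)B_{t,i},\qquad \sum_{q=s}^t\frac{B_{q,i}}q\le6\phi(t/s)B_{t,i}.
$$

The third lemma is the central step. If two arms differ, at least one of them is likely to have a high ceiling. We prove it at the end of this subsection.

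**Lemma 8 (Discrepancy raises a ceiling).** *For all $t$ and $i\ne j$,*

$$
\mathbb E\Big[\frac1{B_{t,i}+B_{t,j}}\Big]\le\frac{18}{\Gamma_t(i,j)}.
$$

Lemma 8 does not say which of the two ceilings is high. If it is the comparator's, we use the negative term in Lemma 6.

**Proof of Theorem 1.** Lemma 6 and (4) give $\mathrm{Reg}_T\le82\sum_t\sqrt{K/t}\le164\sqrt{KT}$.

For the second claim fix the sets $S_t$, and let

$$
R_t=[K]\setminus(S_t\cup\{u\}),\qquad Q_t=\sum_{i\in R_t}\frac1{B_{t,i}+B_{t,u}}.
$$

We split the sum $\sum_{i\ne u}1/B_{t,i}$ into three parts. The arms in $S_t$ contribute at most $\sqrt{|S_t|/t}$, by (4). The arms in $R_t$ with $B_{t,i}\ge B_{t,u}/2$ contribute at most $3Q_t$.

Let $m$ be the number of remaining arms. If $m\ge1$, then $B_{t,u}>4\sqrt t$ and so $B_{t,u}\le2\beta_{t,u}$. Each remaining arm then has $B_{t,i}+B_{t,u}\le3\beta_{t,u}$, which gives $m\le3\beta_{t,u}Q_t$. By (4) these arms contribute at most $\sqrt{m/t}$, and

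$$
82\sqrt{\frac mt}\le82\sqrt{\frac{3\beta_{t,u}Q_t}t}\le\frac{\beta_{t,u}}{4t}+3\cdot82^2\,Q_t.
$$

By (3) the terms $\beta_{t,u}/(4t)$ sum to at most $W_u/4$. Lemma 6 therefore yields

$$
\mathrm{Reg}_T(u)\le\sum_{t=1}^T\Big(82\sqrt{|S_t|/t}+3(82+82^2)\,\mathbb E[Q_t]\Big).
$$

Lemma 8 gives $\mathbb E[Q_t]\le18\sum_{i\in R_t}1/\Gamma_t(i,u)$, which completes the proof. ∎

**Proof of Lemma 8.** Assume $\Gamma_t(i,j)>0$, and let $s$ attain the maximum in its definition. Put

$$
\gamma=D_{s,t}(i,j),\qquad Y_q=B_{q,i}+B_{q,j},\qquad X=\phi(t/s)Y_t\ge1.
$$

We must show that $\mathbb E[\gamma/X]\le18$.

First we bound the estimated differences. For $s\le r\le t$ the update rule gives

$$
\sum_{q=s}^{r-1}\hat\ell_q=\Lambda_r-\Lambda_s+\sum_{q=s+1}^r(w_q-b_q).
$$

We also have $\Lambda_{q,i}-\Lambda_{q,j}=Z_{q,i}-Z_{q,j}$ and $b_{q,j}\le B_{q,j}/q$. Dropping nonpositive terms and using (2) and Lemma 7, we get

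$$
\sum_{q=s}^{r-1}(\hat\ell_{q,i}-\hat\ell_{q,j})\le B_{r,i}+B_{s,j}+\sum_{q=s}^tw_{q,i}+\sum_{q=s}^t\frac{B_{q,j}}q\le7X.
$$

The same bound holds with $i$ and $j$ exchanged.

Next consider the estimation errors

$$
\zeta_q=(\mu_{q,i}-\mu_{q,j})-(\hat\ell_{q,i}-\hat\ell_{q,j}),\qquad M_r=\sum_{q=s}^{r-1}\zeta_q.
$$

Removing the last round changes a sum in the definition of $\gamma$ by at most one. Hence, almost surely,

$$
\max_{s\le r\le t}|M_r|\ge\gamma-1-7X\ge\gamma-8X. \tag{5}
$$

The $\zeta_q$ are martingale differences, and by (2),

$$
\mathbb E[\zeta_q^2\mid\mathcal F_{q-1}]\le\frac1{x_{q,i}}+\frac1{x_{q,j}}\le\frac{Y_q^2}q.
$$

The sums $V_q=\sum_{p=s}^qY_p^2/p$ are $\mathcal F_{q-1}$-measurable, and Lemma 7 gives $V_t\le6X^2$.

Fix $v\ge16$ and define the truncated martingale

$$
M'_r=\sum_{q=s}^{r-1}\zeta_q\,\mathbf 1(V_q\le6\gamma^2/v^2).
$$

It satisfies $\mathbb E[(M'_t)^2]\le6\gamma^2/v^2$. On the event $X\le\gamma/v$ we have $M'=M$, and (5) gives $\max_r|M'_r|\ge\gamma/2$. Kolmogorov's maximal inequality for martingales now yields $\mathbb P(\gamma/X\ge v)\le24/v^2$. Therefore

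$$
\mathbb E[\gamma/X]\le16+\int_{16}^\infty\frac{24}{v^2}\,dv\le18.\qquad∎
$$

### 5.2 Smoothed Analysis

We apply Theorem 1 conditionally on $\xi$. The comparator $u$ is the minimizer of $\sum_{t\le T}\mu_{t,u}$, which is almost surely unique.

Since $u$ depends on all the offsets, we introduce $u_i$, the minimizer among the arms other than $i$. It does not depend on $\xi_i$, and it equals $u$ whenever $i\ne u$.

Let $A_{t,i}$ be the average of $\mu_{q,i}-\mu_{q,u_i}$ over $t/2<q\le t$. It equals $\xi_i$ plus a function of the other offsets, so its density is at most $1/\sigma$. For $i\ne u$,

$$
\Gamma_t(i,u)\ge\frac{t|A_{t,i}|}{2\phi(2)}.
$$

For $t\le K/\sigma^2$ take $S_t=[K]\setminus\{u\}$. These rounds contribute $O(K/\sigma)$ in total.

For larger $t$ put $\theta=K/(\sigma t)<\sigma$ and $S_t=\{i\ne u:|A_{t,i}|\le\theta\}$. Then $\mathbb E_\xi|S_t|\le2K\theta/\sigma$. Jensen's inequality and the density bound give

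$$
\mathbb E_\xi\sqrt{\frac{|S_t|}t}\le\frac{\sqrt2K}{\sigma t},\qquad \mathbb E_\xi\frac{\mathbf 1(|A_{t,i}|>\theta)}{|A_{t,i}|}\le\frac2\sigma\ln\frac\sigma\theta+\frac1\sigma.
$$

Round $t$ thus contributes $O\big(\frac K{\sigma t}(1+\ln\frac{\sigma^2t}K)\big)$. Summing over $K/\sigma^2<t\le T$ proves the upper bound of Theorem 3. ∎

## 6 Discussion

A minimax optimal bandit algorithm can have logarithmic regret without independence and without a persistent best arm. The worst-case rate is paid only for arms that remain nearly tied with the comparator, and one random offset per arm makes such ties rare.

The results have some limits. In the general regime with a gap, our bound exceeds the stochastic lower bound by the factor $\lambda_i$, of order $(\ln\ln(1/\Delta_i))^2$. We do not know whether minimax optimality forces this factor. Theorem 4 does not cover discrepancies below the order $\sqrt{Kt}$, and an exact copy of the comparator costs $\sqrt T$ in Theorem 1. Our constants are large. Finally, the guarantees concern Algorithm 1, and we make no claim about unmodified Tsallis-INF.

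## Appendix A. Proof of Lemma 6

### A.1 Stability and penalty

This part adapts the standard analysis of Tsallis-INF (Zimmert and Seldin, 2021). Let

$$
\psi(x)=2\Big(\sum_i\sqrt{x_i}-1\Big),\qquad \Phi_t(\Lambda)=\min_x\{\langle x,\Lambda\rangle-\sqrt t\,\psi(x)\},
$$

with the minimum over the probability simplex. Since $\Lambda_{t,i}=Z_{t,i}+\nu_t$ and $\sqrt t=Z_{t,i}\sqrt{x_{t,i}}$, every $y$ in the simplex satisfies

$$
\langle y-x_t,\Lambda_t\rangle-\sqrt t\,(\psi(y)-\psi(x_t))=\sum_iZ_{t,i}(\sqrt{y_i}-\sqrt{x_{t,i}})^2. \tag{6}
$$

In particular $x_t$ attains $\Phi_t(\Lambda_t)$. Put $P_t=\Phi_t(\Lambda_t+\hat\ell_t)$, so that $P_0=0$. Then

$$
\sum_{t=1}^T\langle x_t,\hat\ell_t\rangle=\sum_{t=1}^T\underbrace{\big(\langle x_t,\hat\ell_t\rangle+\Phi_t(\Lambda_t)-P_t\big)}_{\text{stability}}+\sum_{t=1}^T\underbrace{\big(P_{t-1}-\Phi_t(\Lambda_t)\big)}_{\text{penalty}}+P_T.
$$

*Stability.* Let $g_i=\hat\ell_{t,i}-\ell_{t,I_t}\ge-1$. We have $Z_{t,i}\ge\sqrt2$, by (2) for $t\ge2$ and because $Z_{1,i}=\sqrt K$. Hence $Z_{t,i}+g_i\ge Z_{t,i}/4$. By (6) the stability term equals

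$$
\max_y\sum_i\Big((x_{t,i}-y_i)g_i-Z_{t,i}(\sqrt{y_i}-\sqrt{x_{t,i}})^2\Big)\le\sum_i\frac{x_{t,i}g_i^2}{Z_{t,i}+g_i}\le4\sum_i\frac{x_{t,i}g_i^2}{Z_{t,i}}.
$$

Here we maximized each summand separately, as a concave quadratic in $\sqrt{y_i}$.

Since $g_i=\ell_{t,I_t}(\mathbf 1(I_t=i)/x_{t,i}-1)$, we have $\mathbb E[g_i^2\mid\mathcal F_{t-1}]\le(1-x_{t,i})/x_{t,i}$. Moreover,

$$
\frac{1-x_{t,u}}{Z_{t,u}}\le\sum_{i\ne u}\frac{x_{t,i}}{\sqrt t}\le\sum_{i\ne u}\frac1{Z_{t,i}}.
$$

The conditional expectation of the stability term is therefore at most $8\sum_{i\ne u}1/Z_{t,i}$.

*Penalty.* We have $\Lambda_{t-1}+\hat\ell_{t-1}=\Lambda_t+w_t-b_t$. Evaluating the objective that defines $P_{t-1}$ at $x_t$ bounds the penalty term by

$$
\langle x_t,w_t-b_t\rangle+(\sqrt t-\sqrt{t-1})\psi(x_t)\le\langle x_t,w_t-b_t\rangle+\sum_{i\ne u}\frac2{Z_{t,i}}.
$$

Finally, evaluating at the vertex $u$ gives $P_T\le\sum_t(\hat\ell_{t,u}+b_{t,u}-w_{t,u})$. The loss estimates are unbiased, so

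$$
\mathrm{Reg}_T(u)\le\mathbb E\sum_{t=1}^T\bigg[(1-x_{t,u})(b_{t,u}-w_{t,u})+\sum_{i\ne u}\Big(\frac{10}{Z_{t,i}}-x_{t,i}b_{t,i}\Big)+\sum_{i\ne u}x_{t,i}w_{t,i}\bigg]. \tag{7}
$$

### A.2 Withdrawals and repayments

We bound the three terms of (7) on every sample path.

*The comparator.* By (2) and (3), the first term sums to at most $\frac12W_u-\frac34W_u=-\frac14W_u$.

*Repayments.* Fix $i\ne u$ and drop it from the notation. Let

$$
a_t=\frac{10}{Z_t}-x_tb_t=\frac{10}{Z_t}-\frac{\beta^-_t}{Z_t^2}.
$$

If $w_t>0$, then $a_t\le10/B_t$ by (2). Otherwise $B_t=2\sqrt t+\beta_t^-$. In that case $2\sqrt t\,a_t\le20$, and $\beta^-_ta_t=10v-v^2\le25$ with $v=\beta^-_t/Z_t$. In both cases $a_t\le45/B_t$.

*Withdrawals.* By (2) and the identity $w_t=\phi(1)(B_t-B_t^-)$,

$$
\frac{x_tw_t}{\phi(1)}=\frac{t(B_t-B^-_t)}{B_t^2}\le\frac t{B^-_t}-\frac t{B_t}.
$$

For $t=1$ the middle expression is at most $1/B_1$. For $t\ge2$, monotonicity of $\rho/\phi(\rho)$ gives $B^-_t\ge\frac{t-1}tB_{t-1}$. Since $t^2/(t-1)\le t+2$,

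$$
\frac{x_tw_t}{\phi(1)}\le\frac{t-1}{B_{t-1}}-\frac t{B_t}+\frac3{B_{t-1}}.
$$

Summing over $t$ gives

$$
\sum_tx_tw_t\le\phi(1)\Big(\frac2{B_1}+3\sum_t\frac1{B_t}\Big)\le37\sum_t\frac1{B_t}.
$$

Substituting the three bounds into (7) proves the lemma. ∎

## Appendix B. Proofs of Fact 5 and Lemma 7

**Proof of Fact 5.** Let $h(z)=\phi(e^z)=2(3+z)\ln^2(3+z)$ for $z\ge0$. Then $h(0)=6\ln^23\in[7,7.4]$ and $h(z)\ge1+z$. Next,

$$
h(2z)\le2\Big(1+\frac{\ln2}{\ln3}\Big)^2h(z)\le6h(z),\qquad \frac{h'(z)}{h(z)}\le\frac13\Big(1+\frac2{\ln3}\Big)<1.
$$

The second inequality shows that $e^z/h(z)$ increases. The series is at most $\int_0^\infty dz/h(z)=1/(2\ln3)<1/2$. ∎

**Proof of Lemma 7.** Write $\varphi=\phi(t/s)\ge7$. The first claim follows from (1), because $\phi(t/q)\le\varphi$ for $q\ge s$.

We check the other two claims separately for each term of (1). For the term $2\sqrt q$ they follow from $\sqrt q\le\sqrt t$ and $\sum_{q\le t}q^{-1/2}\le2\sqrt t$. For a withdrawal made in round $p\le t$, with $q$ ranging over $\max(s,p)\le q\le t$, we need

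$$
\max_q\frac1{\phi(q/p)}\le\frac\varphi{\phi(t/p)},\qquad \sum_q\frac1{q\,\phi(q/p)}\le\frac{6\varphi}{\phi(t/p)}. \tag{8}
$$

If $tp\ge s^2$, then $t/p\le(t/s)^2$ and so $\phi(t/p)\le6\varphi$. The left sides of (8) are at most $1/7$ and $1$, so (8) holds.

If $tp<s^2$, then $p<s$ and $t/p\le(s/p)^2$. Hence $\phi(t/p)\le6\phi(q/p)$ for all $q\ge s$. Now (8) follows from $6\le\varphi$ and $\sum_{q=s}^t1/q\le1+\ln(t/s)\le\varphi$. ∎

## Appendix C. Proof of Corollary 2

In (a) and (b) take $S_t=[K]\setminus\{u\}$ for $t<2\tau$, at total cost $O(\sqrt{K\tau})$. Take $S_t=\varnothing$ in all other rounds, and throughout in (c). It remains to bound the sum of $1/\Gamma_t(i,u)$ for a fixed arm $i$. We omit the arms from the notation.

**(a)** Let $s=\lfloor t/4\rfloor+1$. The sum over $J$ is a difference of two sums that start at $s$, one of which may be empty. Hence $D_{s,t}\ge\Delta t/2$ and $\Gamma_t\ge\Delta t/(2\phi(4))$. Summing the inverses gives the claim.

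**(b)** Let $g_k=\max_{r\le2^k}|G_r|$. This sequence is nondecreasing, and $g_k\le2^k$. Let $\mathcal K=\{k:\tau\le2^k\le T\}$. For $k\in\mathcal K$ put

$$
d_k=\#\{0\le l\le k:g_l>g_k/2\}\ge1.
$$

At time $\lfloor2^{k-d_k}\rfloor$ we have $|G|\le g_k/2$, and $|G|$ reaches $g_k$ at a later time not exceeding $2^k$. Therefore

$$
\Gamma_t\ge\frac{g_k}{2\phi(2^{d_k+1})}\qquad\text{for }2^k\le t<2^{k+1}.
$$

Also $2^{k-d_k+1}\ge g_{k-d_k+1}>\Delta2^{k-1}$. Thus $2^{d_k}<4/\Delta$ and $\phi(2^{d_k+1})=O(\lambda d_k)$. It follows that

$$
\sum_{t=2\tau}^T\frac1{\Gamma_t}=O\Big(\lambda\sum_{k\in\mathcal K}\frac{2^kd_k}{g_k}\Big).
$$

Exchanging the order of summation gives

$$
\sum_{k\in\mathcal K}\frac{2^kd_k}{g_k}=\sum_{0\le l\le\log_2T}\ \sum_{\substack{k\in\mathcal K,\ k\ge l\\ g_k<2g_l}}\frac{2^k}{g_k}.
$$

In the inner sum $g_k\ge g_l$ and $2^k\le g_k/\Delta<2g_l/\Delta$. Each inner sum is thus at most $4/\Delta$, which proves (b).

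**(c)** Let $n_t$ be the number of sign changes within $(t/2,t]$. This window contains an interval of constant sign and length at least $t/(2(n_t+1))$. Hence

$$
\frac1{\Gamma_t}\le\frac{2\phi(2)(n_t+1)}{\Delta t}.
$$

A change between rounds $q$ and $q+1$ is counted only for $q<t<2q$. So $\sum_tn_t/t\le N$, and (c) follows. ∎

## Appendix D. Proofs of the Lower Bounds

We use standard change-of-measure tools (Lattimore and Szepesvári, 2020, Chapters 14 and 15). Let $\mathbb P,\mathbb P'$ be the laws of the actions and observations in two independent Bernoulli environments with means in $[\frac14,\frac34]$. Suppose that the means differ only for one arm, in a given set of rounds, and by at most $\varepsilon$. If $N$ counts the plays of that arm in those rounds, the chain rule gives

$$
\mathrm{KL}(\mathbb P,\mathbb P')\le\tfrac{16}3\varepsilon^2\,\mathbb E[N]. \tag{9}
$$

Pinsker's inequality states that $\mathrm{KL}\ge2\,\mathrm{TV}^2$. The Bretagnolle–Huber inequality states that $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $A$.

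### D.1 The lower bound of Theorem 3

Let the offsets be uniform on $[0,\sigma]$, and let arm $i$ have independent Bernoulli losses with mean $\frac12+\xi_i$. Let $N_i$ count its plays, and put $m_i=\min_{j\ne i}\xi_j$. Define

$$
R_i(\xi)=(\xi_i-m_i)_+\,\mathbb E[N_i\mid\xi]+(m_i-\xi_i)_+\,\mathbb E[T-N_i\mid\xi].
$$

The first terms sum to $\mathrm{Reg}^\xi_T$. The second term is nonzero only for the best arm, and it is then at most $\mathrm{Reg}_T^\xi$. Hence $\sum_iR_i\le2\,\mathrm{Reg}_T^\xi$.

Put $\delta_0=\sigma/(4K)$. The event $\delta_0\le m_i\le\sigma-\delta_0$ has probability at least $1-\frac14-\frac18\ge\frac12$. Fix the other offsets in this event, and let $T^{-1/2}\le\delta\le\delta_0$.

We compare the environments with $\xi_i=m_i+\delta$ and $\xi_i=m_i-\delta$. Let $n$ be the expectation of $N_i$ in the first, and put $y=22\delta^2n$. By (9) and the Bretagnolle–Huber inequality for the event $\{N_i>T/2\}$, the two values of $R_i$ sum to at least

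$$
\delta\max\Big\{n,\frac T4e^{-y}\Big\}\ge\frac{\max\{y,\ \delta^2Te^{-y}\}}{22\delta}\ge\frac{\ln(\delta^2T)}{44\delta}.
$$

For the last step, either $y\ge\frac12\ln(\delta^2T)$, or $\delta^2Te^{-y}\ge\sqrt{\delta^2T}\ge\frac12\ln(\delta^2T)$. Integrating over $\delta$ gives

$$
\mathbb E_\xi R_i\ge\frac1{2\sigma}\int_{T^{-1/2}}^{\delta_0}\frac{\ln(\delta^2T)}{44\delta}\,d\delta=\frac{\ln^2(\delta_0^2T)}{352\,\sigma}.
$$

Summing over $i$ and dividing by two proves the claim. ∎

### D.2 Proof of Theorem 4

Since $\sqrt t\,\Delta_{t,i}$ is nondecreasing, $\sum_{q\le t}\Delta_{q,i}\le2t\Delta_{t,i}$. Since $\Delta_{t,i}$ is nonincreasing, $\Gamma_t(i,1)\ge t\Delta_{t,i}/(2\phi(2))$.

Fix $i\ne1$ and $n\ge t_0$. Put $\delta=\Delta_{n,i}$, so that $\delta\ge c\sqrt{K/n}$. Let $N$ count the plays of arm $i$ in $(n,2n]$. Define an alternative environment by changing the mean of arm $i$ in these rounds to $\frac12-16\delta$.

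The worst-case guarantee extends to independent random losses by conditioning on them. Applying it in the alternative environment, with comparator $i$ and horizon $2n$, gives

$$
-2n\delta+16\delta\,(n-\mathbb E'[N])\le c\sqrt{2Kn}\le2n\delta.
$$

Hence $\mathbb E'[N]\ge3n/4$.

If $\mathbb E[N]\le n/4$, the total variation distance is at least $1/2$. Pinsker's inequality and (9) with $\varepsilon=17\delta$ then give $\mathbb E[N]\ge1/(3100\,\delta^2)$. If $\mathbb E[N]>n/4$, the same bound holds because $n\ge1/\delta^2$.

In the original environment each of these plays costs at least $\delta/\sqrt2$. So arm $i$ contributes $\Omega(1/\delta)$ to the regret in $(n,2n]$. On the other hand, $t\Delta_{t,i}\ge n\delta$ in these rounds, and therefore

$$
\sum_{t=n+1}^{2n}\frac1{\Gamma_t(i,1)}\le\frac{2\phi(2)}\delta.
$$

All contributions to the regret are nonnegative. Summing over $i\ne1$ and $n=t_0,2t_0,\dots,T/2$ completes the proof. ∎
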